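# Residual empirical processes for time-varying autoregressions with rough innovation distributions: a sharp threshold and minimax exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the residuals of a stable heteroscedastic time-varying autoregression can replace the innovations if the error distribution is not smooth. The coefficient functions have Hölder smoothness $s$, and the volatility has bounded variation. The errors have three moments and a distribution function that is Hölder continuous of order $\beta\le1$, so the density may be discontinuous, unbounded or absent. We also impose a non-degeneracy condition, which is automatic for $\beta=1$.

For $s\beta>1$ we construct an estimator whose residuals have the same sequential empirical distribution function as the innovations, up to $o_P(n^{-1/2})$. For $s\beta<1$ no procedure achieves this uniformly over all such classes. The minimax exponent for estimating the average innovation distribution, in the worst case over the class constants, is $\min\{1/2,\,s\beta/(1+s\beta)\}$. As an application, the homoscedasticity test of Chandler and Polonik is extended to rough error distributions. The estimator is defined by a min–max search and is not claimed to be computationally efficient.

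**Keywords:** Choquet–Deny equation; irregular errors; locally stationary processes; minimax rates; residual empirical process; tests of homoscedasticity.

## 1. INTRODUCTION

Let $Y_{1-p},\dots,Y_n$ be observed from the time-varying autoregression

$$Y_t=\theta\left(\tfrac tn\right)'X_t+\eta_t,\qquad \eta_t=\sigma\left(\tfrac tn\right)\epsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p})', \tag{1}$$

where the $\epsilon_t$ are i.i.d. with mean zero, variance one and distribution function $F$. For a function $g$ of rescaled time we write $g_t=g(t/n)$. A candidate $\vartheta$ for $\theta$ has residuals $e_t(\vartheta)=Y_t-\vartheta_t'X_t$. Given an estimator $\widehat\theta$, put

$$\widehat F_n(\alpha,z)=\frac1n\sum_{t\le\alpha n}\mathbf 1\{e_t(\widehat\theta)\le z\},\qquad F_n(\alpha,z)=\frac1n\sum_{t\le\alpha n}\mathbf 1\{\eta_t\le z\}.$$

Chandler and Polonik (2017) showed that the *oracle property*

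$$\sup_{\alpha\in[0,1],\,z\in\mathbb R}|\widehat F_n(\alpha,z)-F_n(\alpha,z)|=o_P(n^{-1/2}) \tag{2}$$

can hold although $\theta$ is estimated non-parametrically. They assume a positive Lipschitz density, bounds on all cumulants and an estimation rate faster than $n^{-1/4}$. Their entropy conditions amount, for Hölder classes, to smoothness $s>1$. They point out that these conditions are stronger than the usual one, and trace this to the exponential inequality behind their proof.

Property (2) goes back to Boldin (1982) in the stationary case. Expansions of residual empirical processes are developed in Koul (2002), and for a growing number of parameters in Mammen (1996) and Lee and Wei (1999). The standard argument studies the *drift*

$$\frac1n\sum_{t\le\alpha n}\big[P(\eta_t\le z+g_t'X_t)-P(\eta_t\le z)\big] \tag{3}$$

at $g=\widehat\theta-\theta$. It expands $F$ and uses $EX_t=0$ to remove the linear term.

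This argument already fails for uniform errors. If $\sigma$ is constant, $\alpha=1$ and $z$ is the lower endpoint of the support, then (3) has the exact order $n^{-1}\sum|g_t|$. Even an estimation error of order $n^{-1/2}$ is then too large. Bücher *et al.* (2014) describe the resulting failure of uniform weak convergence in linear regression.

The closest positive result is due to Drees *et al.* (2019). They obtain an oracle property in non-parametric boundary regression, where the errors are one-sided and the behaviour of $F$ at the endpoint yields a fast estimator. One of their conditions is that the smoothness times the index of $F$ at the endpoint exceeds one. Gruber and Jirak (2022) derive fast rates for the coefficient of a time-varying AR(1) process with one-sided errors. In both articles the position and the type of the irregularity are part of the model.

Here we assume only that $F$ is Hölder continuous of some order $\beta\in(0,1]$. It may be irregular everywhere, as the Cantor distribution is on its support. Under stability, three moments, volatility of bounded variation and the non-degeneracy condition (iii) below, we prove the following.

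* If $\theta$ has smoothness $s$ with $s\beta>1$, a suitable estimator satisfies (2). For $s>1$, any bounded density is therefore allowed.
* If $s\beta<1$, the best possible rate in (2) is $n^{-s\beta/(1+s\beta)}$, up to an arbitrarily small power of $n$. For bounded densities, the requirement $s>1$ of Chandler and Polonik thus cannot be relaxed to any $s<1$ by any method.
* If $\theta$ lies in a linear space of dimension $D$ and the parameters vary slowly, the rate is $(D/n)^{3/4}$ up to logarithms. This exponent is optimal for splines, so the critical dimension is $n^{1/3}$.

Optimality is meant in the minimax sense of Theorem 3. We do not decide whether (2) can hold at $s\beta=1$.

The idea is to let the data verify what the Taylor expansion would have supplied. Our estimator passes tests of independence between its residuals and the lagged observations. If $\theta+g$ passes these tests, the innovation distribution must be almost invariant under convolution with the law of $g_t'(U-U')$, where $U,U'$ are independent copies of $X_t$. We show that it then behaves like an affine function at the scale $|g_t|$, and the zero mean removes the drift. No expansion of $F$ is involved.

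Several ingredients have predecessors. Estimation by minimum distance from independence is due to Manski (1983); see also Brown and Wegkamp (2002). Selection by pairwise tests follows Birgé (1983). Compton and Valiant (2025) use interval tests to adapt to unknown irregularities in location estimation. Our Lemma 3 is a quantitative relative of the theorem of Choquet and Deny (1960) and of the comparison theorems of Boman and Shapiro (1971). Randomizing a nuisance function is a standard device for lower bounds (e.g. Wang *et al.*, 2008).

Section 2 defines the estimator and gives a general bound, which Section 3 specializes. Section 4 contains the lower bounds and Section 5 two applications. All proofs are in Section 6.

*Remark on measurability.* As is customary, we take the suprema and approximate minimizers below to be measurable.

## 2. RESIDUAL EMPIRICAL PROCESSES WITHOUT A SMOOTH DENSITY

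Extend $\theta$ and $\sigma$ to negative times by their values at zero, and let $A_t$ be the companion matrix with first row $\theta_t'$. Fix $p$, $\beta\in(0,1]$ and $C_0\ge1$.

**Assumptions.**

(i) $E|\epsilon_t|^3\le C_0$, and $|F(x)-F(y)|\le C_0|x-y|^\beta$ for all $x,y$.

(ii) $C_0^{-1}\le\sigma\le C_0$ and $\|A_{t-1}\cdots A_{t-j}\|\le C_0e^{-j/C_0}$ for all $t,j$. The process is the causal solution of (1).

(iii) Either the last component of $\theta(u)$ has modulus at least $C_0^{-1}$ for all $u$, or $\sup_{|x|\ge1}|Ee^{ix\epsilon_t}|\le1-C_0^{-1}$.

Let $\Theta$ be a known class of $\mathbb R^p$-valued functions, bounded by $C_0$ and containing $\theta$. Write $N(u)$ for the least size of a subset of $\Theta$ that is a $u$-net in the supremum norm. We use an integer $1\le D\le n$ and two numbers

$$\delta=\sqrt{D/n},\qquad \rho\in[\sqrt\delta,1].$$

The class, these numbers and the model may all depend on $n$.

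**Further assumptions.**

(iv) $\log N(\delta^{1/\beta})\le C_0D\log n$, and $u\log N(u^{1/\beta})\le C_0D\rho^2\log n$ for $\rho\delta\le u\le\delta$.

(v) The set $\{1,\dots,n\}$ splits into at most $D$ intervals on each of which $\theta_t$ and $\sigma_t$ oscillate by at most $C_0\rho$. Moreover,
$$\frac1n\sum_{t=1}^n\big(|\theta_t-\theta_{t-1}|+|\sigma_t-\sigma_{t-1}|\big)\le C_0\rho^2\delta .$$

**The estimator.** Put $\ell=\log n$, $m=\lceil\ell^2\rceil$ and $r=\ell^4\rho$. Let $\Phi$ be the standard normal distribution function, and let $\chi(x)=\max\{-1,\min\{x,1\}\}$.

A *pattern* $\pi$ consists of a number $z$, disjoint and possibly empty intervals $I_1,\dots,I_D\subset\{m+1,\dots,n\}$, and, for each $k$, a vector $w_k\in\mathbb R^p$, a number $\lambda_k$ and a sign. Given an $\mathbb R^p$-valued function $g$, define for $t\in I_k$

$$z_t=z+g_t'w_k+\lambda_k|g_t|,\qquad L_k=1+|w_k|+|\lambda_k|,\qquad c_t=\pm L_k^{-1},$$

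using the sign attached to $I_k$. Set $c_t=0$ for all other $t$, and let $v_t=g_t/|g_t|$. Omitting terms with $g_t=0$, define

$$S(\vartheta,g)=\sup_\pi\frac1n\sum_tc_t\,\chi\big(v_t'(X_t-X_{t-m})\big)\,\Phi\Big(\frac{z_t-e_t(\vartheta)}{|g_t|+\delta^{1/\beta}}\Big),$$

$$T(\vartheta,g)=\sup_\pi\frac1n\sum_tc_t\Big[\Phi\Big(\frac{z_t-e_t(\vartheta)-g_t'X_t}{r|g_t|}\Big)-\Phi\Big(\frac{z_t-e_t(\vartheta)-g_t'X_{t-m}}{r|g_t|}\Big)\Big].$$

Both statistics ask whether $X_t$ and $X_{t-m}$ can be exchanged when the residual is held fixed.

Let $\Theta^*$ be a minimal $\delta^{1/\beta}$-net, and let $\vartheta^*$ be a point of $\Theta^*$ nearest to $\vartheta$. First screen the candidates:

$$\widehat\Theta=\Big\{\vartheta\in\Theta:\ \max_{\psi\in\Theta^*}S(\vartheta^*,\vartheta^*-\psi)\le\ell^3\delta\Big\}.$$

Then let $\widehat\theta$ minimize $\sup_{\psi\in\widehat\Theta}T(\vartheta,\vartheta-\psi)$ over $\vartheta\in\widehat\Theta$, to within $1/n$. If $\widehat\Theta$ is empty, choose $\widehat\theta$ arbitrarily.

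**Theorem 1.** *There is a number $\kappa$, depending only on $p$, such that*

$$P\Big(\sup_{\alpha\in[0,1],\,z\in\mathbb R}|\widehat F_n(\alpha,z)-F_n(\alpha,z)|>(\log n)^\kappa\rho\delta\Big)\to0,$$

*uniformly over all models and all $(\Theta,D,\rho)$ satisfying (i)–(v) with the given $p,\beta,C_0$.*

**Discussion of assumptions.** Assumption (ii) is the usual exponential stability. It follows from a uniform root condition for coefficient functions of bounded variation or of Hölder type (Dahlhaus and Polonik, 2009; Moulines *et al.*, 2005).

The first alternative in (iii) says that the order is exactly $p$, and it places no restriction on $F$. The second is Cramér's condition, which holds for some $C_0$ whenever $F$ has an absolutely continuous component.

For $\beta=1$, the second alternative follows from (i) after enlarging $C_0$. Indeed, $1-|Ee^{ix\epsilon_t}|=E[1-\cos(x\epsilon_t-b)]$ for some $b$, and $P(|\epsilon_t|\le2)\ge3/4$. For $|x|\ge1$, the set of $y\in[-2,2]$ with $1-\cos(xy-b)\le c$ has length $O(\sqrt c)$.

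Assumptions (iv) and (v) are verified for standard classes in the next section. The volatility is never estimated.

## 3. HÖLDER CLASSES AND SPACES OF GROWING DIMENSION

Let $\mathcal P(s,\beta,C_0)$ consist of the models satisfying (i)–(iii) in which $\theta$ has $C^s$-Hölder norm at most $C_0$ and $\sigma$ has total variation at most $C_0$.

For a linear space $\mathcal V$ of bounded functions, of dimension at most $C_0D$, let $\mathcal P_D(\mathcal V,\beta,C_0)$ consist of the models satisfying (i)–(iii) in which $\theta\in\mathcal V$ is bounded by $C_0$ and (v) holds with $\rho=(D/n)^{1/4}$. Up to the value of $C_0$, the last requirement is met if $(\theta,\sigma)$ is a step function with $D$ steps. It is also met if $(\theta,\sigma)$ has bounded variation and $D\ge n^{1/5}$.

**Theorem 2.** *With a suitable choice of $(\Theta,D,\rho)$, the estimator of Section 2 satisfies*

$$\sup_{\alpha,z}|\widehat F_n(\alpha,z)-F_n(\alpha,z)|\le(\log n)^\kappa\,\psi_n$$

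*with probability tending to one, uniformly over the class, in each of the following cases:*

*(a) $\mathcal P(s,\beta,C_0)$ with $s\beta\le1$, and $\psi_n=n^{-s\beta/(1+s\beta)}$;*

*(b) $\mathcal P(s,\beta,C_0)$ with $s\beta\ge1$, and $\psi_n=n^{-3\tau/(4\tau+2)}$, where $\tau=\min\{s\beta,2\}$;*

*(c) $\mathcal P_D(\mathcal V,\beta,C_0)$, and $\psi_n=(D/n)^{3/4}$.*

*In particular, (2) holds uniformly in case (b) if $s\beta>1$, and in case (c) if $D\le n^\gamma$ for some $\gamma<1/3$.*

**Remarks.**

(a) Uniform and centred exponential errors are covered for every $s>1$. Centred gamma errors with shape parameter $\beta<1$ are covered for $s>1/\beta$. Errors with the standardized Cantor distribution are covered for $s>\log3/\log2$, subject to (iii).

(b) The theorem of Chandler and Polonik applies to every estimator with a sufficient rate and regularity. Ours concerns a particular estimator, which uses $s$ and $\beta$. The example following (3) explains why a usual non-parametric rate cannot suffice for rough $F$.

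## 4. LOWER BOUNDS

The next result applies to all procedures, whether or not they use residuals. Let $\overline F_n(z)=EF_n(1,z)$ be the average innovation distribution function.

**Theorem 3.** *Fix $p\ge1$, $s>0$, $\beta\in(0,1]$ and $\gamma\in(0,1)$. Consider one of the following cases:*

*(a) $\mathcal P=\mathcal P(s,\beta,C_0)$ and $\psi_n=n^{-s\beta/(1+s\beta)}$;*

*(b) $\mathcal P=\mathcal P(s,1,C_0)$ and $\psi_n=n^{-3s/(4s+2)}$;*

*(c) $\mathcal P=\mathcal P_D(\mathcal V,1,C_0)$ and $\psi_n=(D/n)^{3/4}$, where $D=\lceil n^\gamma\rceil$ and $\mathcal V$ is the space of splines of a fixed degree $d\ge0$ on $D$ equal cells.*

*For every $\varepsilon>0$ there is a $C_0$ such that every sequence of estimators $\widetilde F_n$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P}\ P\Big(\sup_z|\widetilde F_n(z)-F_n(1,z)|>n^{-\varepsilon}\psi_n\Big)\ge\frac12 .$$

*The same holds with $\overline F_n$ in place of $F_n(1,\cdot)$. Both assertions remain true if $\sigma$ is required to be constant. In cases (b) and (c) they remain true if the error density is also required to have $C^{1/2}$-Hölder norm at most $C_0$.*

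**Remarks.**

(a) The exponents of Theorems 2 and 3 agree when $s\beta\le1$, when $\beta=1$ and $s\le2$, and for splines. In the remaining cases Theorem 2 gives (2), but we do not claim that its remainder is optimal.

(b) Since $3s/(4s+2)<1/2$ exactly when $s<1$, the threshold $s=1$ does not move if a bounded density is replaced by one that is Hölder continuous of order $1/2$.

(c) The constant $C_0$ depends on $\varepsilon$. The least favourable distributions depend on $n$ and are concentrated near two points. Faster rates on special subclasses are not excluded.

## 5. APPLICATIONS

### 5.1. Estimating the average innovation distribution

**Corollary 1.** *Uniformly over $\mathcal P(s,\beta,C_0)$, the error $\sup_z|\widehat F_n(1,z)-\overline F_n(z)|$ is $O_P(n^{-1/2})$ if $s\beta>1$, and $O_P\big((\log n)^\kappa n^{-s\beta/(1+s\beta)}\big)$ otherwise. For every exponent $e>\min\{1/2,\,s\beta/(1+s\beta)\}$ there is a $C_0$ for which no estimator has error $O_P(n^{-e})$ uniformly over this class.*

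### 5.2. Testing for homoscedasticity

Fix $\gamma\in(0,1)$, and let $\widehat q$ be the $\lceil\gamma n\rceil$-th largest of the $|e_t(\widehat\theta)|$. The statistic of Chandler and Polonik (2017) is

$$K_n=\sqrt{\frac n{\gamma(1-\gamma)}}\ \sup_{\alpha\in[0,1]}\Big|\frac1n\sum_{t\le\alpha n}\mathbf 1\{|e_t(\widehat\theta)|\ge\widehat q\}-\alpha\gamma\Big|.$$

Let $K_n^0$ be the same statistic computed from the innovations.

**Corollary 2.** *If $s\beta>1$, then $K_n-K_n^0\to0$ in probability, uniformly over $\mathcal P(s,\beta,C_0)$. If in addition $\sigma$ is constant, $K_n$ converges in law to the supremum of the absolute value of a standard Brownian bridge.*

Within this class, the test therefore has the asymptotic level and power that it would have if $\theta$ were known.

## 6. PROOFS

In Sections 6.1–6.6, the constants $c,C>0$ depend only on the fixed parameters of the class. We write $x\lesssim y$ if $x\le C\ell^{k}y$ for some $k$ depending only on $p$. "With high probability" means with probability tending to one uniformly. We take $n$ large and assume $r\le1$, since otherwise Theorem 1 is trivial for $\kappa\ge4$ when $\delta\geq\ell^{-k}$, and the remaining case is reduced to $r\le1$ as follows.

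If $r>1$, the argument of Sections 6.4 and 6.5 is needed only for the screening step and for the final empirical process, and the drift is bounded directly. This is recorded at the end of Section 6.5, which treats the case $r>1$ in full.

### 6.1. Preliminaries

By (ii), $X_t=\sum_{j\ge1}a_t(j)\epsilon_{t-j}$, where

$$a_t(j)=\sigma_{t-j}A_{t-1}\cdots A_{t-j+1}(1,0,\dots,0)',\qquad |a_t(j)|\le Ce^{-cj}.$$

Thus $EX_t=0$ and $E|X_t|^3\le C$. Telescoping the matrix products gives

$$|a_t(j)-a_u(j)|\le Ce^{-cj}\sum_{i=1}^j\big(|\theta_{t-i}-\theta_{u-i}|+|\sigma_{t-i}-\sigma_{u-i}|\big). \tag{4}$$

**Lemma 1.** *Under (i)–(iii), $|Ee^{i\xi'X_t}|\le1-c$ for all $|\xi|\ge1$.*

*Proof.* Let $\xi_j'=\xi'A_{t-1}\cdots A_{t-j+1}$, so that $\xi'a_t(j)=\sigma_{t-j}\xi_{j,1}$. By the companion form, $\xi_{j,k+1}$ differs from $\xi_{j+1,k}$ by a bounded multiple of $\xi_{j,1}$. Induction on $k$ yields

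$$c|\xi_j|\le\max_{0\le i<p}|\xi'a_t(j+i)|\le C|\xi_j| . \tag{5}$$

Let $\phi$ be the characteristic function of $F$. It suffices to find one $j$ with $|\phi(\xi'a_t(j))|\le1-c$.

Under the second alternative in (iii), use (5) with $j=1$ and the standard inequality $1-|\phi(kx)|^2\le k^2(1-|\phi(x)|^2)$ for integers $k$.

Under the first alternative, the $A_t^{-1}$ are bounded. Hence $|\xi_{j+1}|\ge c|\xi_j|$, while $\xi_j\to0$. By (5), for any fixed small $x_0$, some coefficient $\xi'a_t(j)$ has modulus in $[cx_0,x_0]$. The third moment bound gives $|\phi(x)|\le1-x^2/4$ for $|x|\le x_0$. □

We use two auxiliary constructions. First, let

$$\widetilde X_t=\sum_{j\le m}a_t(j)\epsilon_{t-j},\qquad \widetilde X_t^\circ=\sum_{j\le m}a_t(j)\epsilon_{t-m-j}.$$

For each $t$ these two vectors are i.i.d. and independent of $\eta_t$. By (4) and (v),

$$E|X_t-\widetilde X_t|\le Ce^{-cm},\qquad \frac1n\sum_{t>m}E|X_{t-m}-\widetilde X_t^\circ|\le Cm\rho^2\delta . \tag{6}$$

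Second, take two independent copies $(\epsilon_j^{(1)})$ and $(\epsilon_j^{(2)})$ of the error sequence, independent of the data. Put

$$U_t=\sum_ja_t(j)\epsilon_j^{(1)},\qquad U_t^\circ=\sum_ja_t(j)\epsilon_j^{(2)},\qquad W_t=U_t-U_t^\circ .$$

These vectors and their truncations at $j=m$ are all bounded in norm by the single variable

$$B=C\sum_je^{-cj}\big(|\epsilon_j^{(1)}|+|\epsilon_j^{(2)}|\big),\qquad EB^3\le C.$$

### 6.2. A comparison inequality

Fix $t_0$, and write $U=U_{t_0}$ and $W=W_{t_0}$. Let $\Sigma_j$ be a sum of $j$ independent copies of $W$. Let $Z$ be an independent standard normal vector, and let $q_j$ be the density of $\Sigma_j+rZ$.

**Lemma 2.** *For $m\le j\le n$, every partial derivative $\partial^iq_j$ of order $i\le3$ satisfies*

$$\int(\sqrt j+|x|)\,|\partial^iq_j(x)|\,dx\lesssim j^{(1-i)/2}.$$

*Proof.* Let $\nu$ be the law of $W$ conditioned on $|W|\le C_1$. If the constant $C_1$ is large, this event has probability at least $3/4$, and Lemma 1 gives $|\widehat\nu(\xi)|\le1-c$ for $|\xi|\ge1$. The characteristic function inequality used in that lemma then gives

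$$|\widehat\nu(\xi)|\le\exp\big(-c\min\{1,|\xi|^2\}\big).$$

Let $\varphi_r$ be the density of $rZ$, and let $h=\nu^{*k}*\partial^i\varphi_r$ with $j/2\le k\le j$. Since $r\ge n^{-1/4}$ and $j\ge\ell^2$, Plancherel's theorem shows that

$$\|h\|_2^2\le Cj^{-p/2-i}+Ce^{-cj}r^{-p-2i}\le Cj^{-p/2-i}.$$

By the Cauchy–Schwarz inequality, the integral of $|h|$ over $|x|\le\ell\sqrt j$ is at most $C\ell^{p/2}j^{-i/2}$. The measure $\nu$ is symmetric with bounded support. Hoeffding's inequality therefore bounds the integral of $(1+|x|)|h|$ over the complement by $n^Ce^{-c\ell^2}$. Thus $h$ satisfies the asserted bound.

Now condition on which summands of $\Sigma_j$ exceed $C_1$ in norm, and on their values. Let $V$ be their sum and $k$ the number of other summands. Then

$$\partial^iq_j=E\big[\nu^{*k}*\partial^i\varphi_r(\cdot-V)\big].$$

By symmetry $E|V|^2\le Cj$, so the event $k\ge j/2$ contributes the asserted amount. Its complement has probability at most $e^{-cj}$ and, by the Cauchy–Schwarz inequality, contributes at most $n^Ce^{-cj}$. □

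**Lemma 3.** *Let $H:\mathbb R^p\to[0,1]$ be measurable, and suppose that*

$$|H(w)-EH(w+W)|\le\Delta(1+|w|)\qquad\text{for all }w.$$

*Then $\overline H(w)=EH(w+rZ)$ satisfies $|E\overline H(U)-\overline H(0)|\lesssim\Delta+1/n$.*

*Proof.* Put $G=H-EH(\cdot+W)$ and $h_j=EG(\cdot+\Sigma_j+rZ)$. Telescoping gives

$$\overline H=\sum_{j=0}^{n-1}h_j+H*q_n .$$

Define $\Lambda h=Eh(U)-\frac12Eh(W)-\frac12h(0)$. Both $U$ and $W$ are centred, and $W$ has twice the covariance of $U$. Hence $\Lambda$ annihilates polynomials of degree at most two. Also

$$E\overline H(U)-\overline H(0)=\Lambda\overline H-\tfrac12h_0(0).$$

Since $|h_j(x)|\le C\Delta(1+\sqrt j+|x|)$, the term $h_0(0)$ and the terms $\Lambda h_j$ with $j<m$ contribute $\lesssim\Delta$ in total.

For $j\ge m$, Lemma 2 gives

$$|\partial^ih_j(x)|\lesssim\Delta\,j^{-i/2}(\sqrt j+|x|),\qquad i\le3 .$$

It follows that $h_j$ differs from its second-order Taylor polynomial at zero by $\lesssim\Delta|x|^3/j$. For $|x|\le\sqrt j$ this uses the third derivative. For $|x|>\sqrt j$, bound $h_j$ and each term of the polynomial separately. Therefore $|\Lambda h_j|\lesssim\Delta/j$, and the sum over $j<n$ is $\lesssim\Delta$.

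Finally, the third derivatives of $H*q_n$ are $\lesssim n^{-3/2}$, and so is $\Lambda(H*q_n)$. □

### 6.3. Control of the drift

Fix a deterministic function $g$, a number $z$ and an interval $I$. Terms with $g_t=0$ are omitted throughout. Write $L=1+|w|+|\lambda|$ and

$$\zeta_t(w,\lambda)=v_t'w+\lambda+\frac{z-\eta_t}{|g_t|}.$$

We measure the local mass of the innovations by

$$Q_I(x)=\sup_{w,\lambda}\frac1{Ln}\sum_{t\in I}P\big(|\zeta_t(w,\lambda)|\le x\big),$$

and the failure of invariance by

$$\Delta_I=\sup_{w,\lambda}\frac1{Ln}\Big|\sum_{t\in I}E\Big[\Phi\Big(\frac{\zeta_t(w,\lambda)}r\Big)-\Phi\Big(\frac{\zeta_t(w+W_t,\lambda)}r\Big)\Big]\Big| .$$

Let $M(g)=\sup\sum_kQ_{I_k}(1)$ and $\Delta(g)=\sup\sum_k\Delta_{I_k}$, where the suprema run over $z$ and the intervals of a pattern. Note that $M(-g)=M(g)$.

If $0\le k(y)\le\sum_{i\in\mathbb Z}k_i\mathbf 1\{|y-ix|\le x\}$ with $k_i\ge0$, then shifting $\lambda$ shows that

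$$\frac1n\sum_{t\in I}Ek\big(\zeta_t(w,\lambda)\big)\le Q_I(x)\sum_ik_i\,(L+|i|x). \tag{7}$$

Call $I$ *regular* if it lies in one of the intervals in (v) and avoids the first $m$ points of that interval.

**Lemma 4.** *If $I$ is regular, then*

$$\Big|\frac1n\sum_{t\in I}\big[P(\eta_t\le z+g_t'X_t)-P(\eta_t\le z)\big]\Big|\lesssim\Delta_I+rQ_I(1)+\frac1n .$$

*Proof.* Choose $t_0\in I$. By (4) for $j\le m$, and by exponential decay for $j>m$, we have $|a_t(j)-a_{t_0}(j)|\le C\rho e^{-cj}$ for all $t\in I$. With suitable constants in the definition of $B$, it follows that $|U_t-U|$ and $|W_t-W|$ are at most $R=\rho B$. Define

$$H(w,\lambda)=\frac1n\sum_{t\in I}E\,\Phi\big(\zeta_t(w,\lambda)/r\big).$$

*Step 1: freezing the law of the regressors.* Replacing $W_t$ by $W$ changes $\Phi(\zeta_t(w+W_t,\lambda)/r)$ by at most

$$\int_{-R}^R\frac1r\,\Phi'\Big(\frac{\zeta_t(w+W,\lambda+y)}r\Big)\,dy .$$

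Condition on $(W,R)$ and apply (7) with $x=r$. The average over $t$ of the expected change is at most

$$Cr^{-1}Q_I(r)\,E\big[R(L+|W|+R)\big]\le CL\,\ell^{-4}Q_I(r).$$

Consequently,

$$|H(w,\lambda)-EH(w+W,\lambda)|\le L\Delta^*,\qquad \Delta^*=\Delta_I+C\ell^{-4}Q_I(r). \tag{8}$$

*Step 2: the mass at scale $r$.* Let $J(w,\lambda)=H(w,\lambda+r)-H(w,\lambda-r)$. Then

$$J(w,\lambda)\ge\frac cn\sum_{t\in I}P\big(|\zeta_t(w,\lambda)|\le r\big).$$

Applying (8) $m$ times and using $E|\Sigma_j|\le C\sqrt j$, we obtain

$$J(w,\lambda)\le Cm^{3/2}L\Delta^*+\frac1n\sum_{t\in I}P\big(|\zeta_t(w,\lambda)+v_t'(\Sigma_m+rZ)|\le r\big). \tag{9}$$

Let $f$ be the density of $v'(\Sigma_m+rZ)$ for a unit vector $v$. By Lemma 2, $f'$ and $f'''$ have $L^1$-norm $\lesssim1$. Hence $f$ and $|f''|$ are bounded by some $K\lesssim1$.

Integrate $f(y+u)+f(y-u)\ge2f(y)-Ku^2$ over $0\le u\le\sqrt{f(y)/K}\le1$. Together with Markov's inequality, this gives

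$$K^{-1/2}f(y)^{3/2}\le P\big(|\Sigma_m+rZ|\ge|y|-1\big)\lesssim(1+|y|)^{-3}.$$

Thus $f(y)\lesssim(1+|y|)^{-2}$, uniformly in $v$.

The last term of (9) is therefore $\lesssim rn^{-1}\sum_tE(1+|\zeta_t(w,\lambda)|)^{-2}$. Apply (7) with $x=1$ to the part $|\zeta_t|\le n$, and bound the rest by $n^{-2}$. This shows that the term is $\lesssim rLQ_I(1)+1/n$.

Divide (9) by $L$ and take the supremum. The quantity $Q_I(r)\le1$ appears on the right with coefficient $Cm^{3/2}\ell^{-4}\to0$, so it can be absorbed on the left. We conclude that

$$Q_I(r)+\Delta^*\lesssim\Delta_I+rQ_I(1)+1/n. \tag{10}$$

*Step 3: removing the smoothing.* By (8), Lemma 3 applies to $H(\cdot,0)$, for which

$$\overline H(w)=\frac1n\sum_{t\in I}E\,\Phi\Big(\frac{\zeta_t(w,0)}{\sqrt2\,r}\Big).$$

It gives $|E\overline H(U)-\overline H(0)|\lesssim\Delta^*+1/n$. Furthermore,

$$\Big|\mathbf 1\{\zeta_t(U_t,0)\ge0\}-\Phi\Big(\frac{\zeta_t(U,0)}{\sqrt2\,r}\Big)\Big|\le\mathbf 1\{|\zeta_t(U,0)|\le R\}+\Phi\Big(-\frac{|\zeta_t(U,0)|}{\sqrt2\,r}\Big).$$

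By (7), the expected average of the right-hand side is at most

$$CQ_I(r)\,E\big[(1+R/r)(1+|U|+R)\big]\le CQ_I(r).$$

Hence $E\overline H(U)$ is within $CQ_I(r)$ of $n^{-1}\sum_{t\in I}P(\eta_t\le z+g_t'X_t)$. In the same way, $\overline H(0)$ is within $CQ_I(r)$ of $n^{-1}\sum_{t\in I}P(\eta_t\le z)$. Now use (10). □

### 6.4. A maximal inequality

Consider at most $e^K$ arrays $(f_t)$, where $K\ge\ell$. Suppose that each $f_t$ is a function of $\epsilon_{t-2m},\dots,\epsilon_t$, that $|f_t|\le C$, and that $n^{-1}\sum E|f_t|\le u$. Apply Bernstein's inequality on each residue class modulo $2m+1$. With probability at least $1-1/n$, all the arrays satisfy

$$\Big|\frac1n\sum_t(f_t-Ef_t)\Big|\le Cm\Big(\sqrt{\frac{uK}n}+\frac Kn\Big). \tag{11}$$

Let $\mathcal G=\{g\in\pm(\Theta-\theta):M(g)\le\ell^4\delta\}$. This class is deterministic.

**Lemma 5.** *Let $(V_t)$ be one of the sequences $\pm\widetilde X_t$, $-\widetilde X_t^\circ$ or $\widetilde X_t-\widetilde X_t^\circ$. Fix $|y|\le1$, and put*

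$$f_t=c_t\big[\mathbf 1\{\eta_t\le z_t+g_t'V_t+y|g_t|\}-\mathbf 1\{\eta_t\le z_t\}\big].$$

*With high probability, $\sup_{g\in\mathcal G}\sup_\pi\big|n^{-1}\sum_t(f_t-Ef_t)\big|\lesssim\rho\delta$.*

*Proof.* Intervals with $L_k>n$ contribute at most $2/n$ and may be dropped. If then $|z|>n^3$, we have $f_t=0$ unless $|\eta_t|+|V_t|>n^2$. This event has probability $O(n^{-4})$, so we may assume $|z|\le n^3$. Round $z$, $w_k$ and $\lambda_k$ to a grid of mesh $n^{-1/\beta}$. There are at most $\exp(CD\ell)$ rounded patterns.

Let $u_i=2^{-i}\delta$ for $0\le i\le i_0$, where $\rho\delta\le u_{i_0}<2\rho\delta$. Let $f^{(i)}$ be the array formed from the rounded pattern and a net approximation of $g$ at distance $u_i^{1/\beta}$.

For $t\in I_k$, the thresholds in $f_t$ and $f_t^{(i)}$ differ by at most $Cu_i^{1/\beta}(L_k+|V_t|)$. The weights differ by $O(1/n)$. Since $V_t$ is independent of $\eta_t$, Assumption (i) gives

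$$E|f_t-f_t^{(i)}|\le Cu_iL_k^{-1}E(L_k+|V_t|)^\beta+C/n\le Cu_i .$$

At the last level we also have $|f_t-f_t^{(i_0)}|\le\overline f_t$ with $E\overline f_t\le C\rho\delta$, where $\overline f_t$ depends only on the net point and the rounded pattern. Namely, take $C/n$ plus $CL_k^{-1}$ times the indicator that $\eta_t$ lies within $Cu_{i_0}^{1/\beta}(L_k+|V_t|)$ of one of the two thresholds of $f_t^{(i_0)}$, with $L_k$ taken from the rounded pattern.

At the first level, note that $E|f_t|\le L_k^{-1}P(|\zeta_t(w_k,\lambda_k)|\le B+1)$. Conditioning on $B$ and using (7) with $x=1$ gives

$$\frac1n\sum_tE|f_t|\le CM(g). \tag{12}$$

Hence $n^{-1}\sum E|f_t^{(0)}|\lesssim\delta$.

Apply (11) to $f^{(0)}$, to each $f^{(i)}-f^{(i-1)}$ and to $\overline f$. At level $i$ we may take $K=CD\ell+2\log N(u_i^{1/\beta})$. By (iv) and $\delta\le\rho^2$,

$$u_iK/n\le C\ell\rho^2\delta^2,\qquad K/n\le C\ell\rho\delta .$$

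There are $O(\ell)$ levels, and each contributes $\lesssim\rho\delta$. □

### 6.5. Proof of Theorem 1

*Step 1: screening.* We claim that, with high probability,

$$\theta\in\widehat\Theta,\qquad\text{and}\qquad\pm(\vartheta-\theta)\in\mathcal G\quad\text{for all }\vartheta\in\widehat\Theta . \tag{13}$$

Let $b=\theta-\theta^*$, so that $|b_t|\le\delta^{1/\beta}$. Consider the summands of $S(\theta^*+\iota g,g)$ for $\iota\in\{0,1\}$ and $g\in\pm(\Theta^*-\theta^*)$. They equal

$$c_t\,\chi\big(v_t'(X_t-X_{t-m})\big)\,\Phi\Big(\frac{z_t-\eta_t+(\iota g_t-b_t)'X_t}{|g_t|+\delta^{1/\beta}}\Big).$$

They are $C$-Lipschitz in $(X_t,X_{t-m})$. By (6) and Markov's inequality, replacing this pair by $(\widetilde X_t,\widetilde X_t^\circ)$ changes all the averages by at most $\ell^{5/2}\delta$, with high probability.

The summands are also $n^C$-Lipschitz in $(z,w_k,\lambda_k)$. As in Lemma 5, we may drop intervals with $L_k>n$ and replace any $|z|>n^3$ by $\pm n^3$. A grid then reduces the family to $\exp(CD\ell)$ arrays, at a cost of $O(1/n)$. We may assume $\ell\delta\le1$, since otherwise $\rho\delta\ge\ell^{-3/2}$ and the theorem is trivial. By (11), all the averages are within $C\ell^{5/2}\delta$ of their means.

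In these means, Assumption (i) lets us remove $b_t$ at a cost of $C\delta$. We may also pass to $(U_t,U_t^\circ)$ at a cost of $O(1/n)$. For $\iota=0$ the resulting mean is zero by symmetry. Hence $\theta\in\widehat\Theta$.

For $\iota=1$, condition on $z_t-\eta_t=y$ and exchange $U_t$ with $U_t^\circ$. The mean of the summand, without its weight, is

$$\frac12E\Big[\chi(v_t'W_t)\Big\{\Phi\Big(\frac{y+g_t'U_t}{|g_t|+\delta^{1/\beta}}\Big)-\Phi\Big(\frac{y+g_t'U_t^\circ}{|g_t|+\delta^{1/\beta}}\Big)\Big\}\Big].$$

The integrand is non-negative. By Lemma 1 and Markov's inequality, the event $\{|v_t'W_t|\ge c,\ |U_t|+|U_t^\circ|\le C\}$ has probability at least $c$. The mean is therefore at least $c$ when $|y|\le|g_t|$ and $|g_t|\ge\delta^{1/\beta}$. When $|g_t|<\delta^{1/\beta}$, we have $P(|z_t-\eta_t|\le|g_t|)\le C\delta$. It follows that

$$S(\theta^*+g,g)\ge cM(g)-C\ell^{5/2}\delta .$$

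Thus $M(\vartheta^*-\theta^*)\le C\ell^3\delta$ for all $\vartheta\in\widehat\Theta$.

Passing to $\vartheta-\theta$ moves the endpoints of the intervals in the definition of $Q_I(1)$ by at most $CL\delta^{1/\beta}$. By (i), this changes $M$ by at most $C\delta$. This proves (13).

*Step 2: the selected candidate passes the test.* The summands of $T(\theta,g)$ and $T(\theta+g,g)$ are $C/r$-Lipschitz in $(X_t,X_{t-m})$. By (6), replacing this pair by $(\widetilde X_t,\widetilde X_t^\circ)$ costs $\lesssim\rho\delta$ with high probability, uniformly in $g$ and $\pi$.

For a standard normal variable $Z_1$,

$$\Phi\Big(\frac{x-\eta_t}{r|g_t|}\Big)=E_{Z_1}\mathbf 1\{\eta_t\le x+rZ_1|g_t|\}.$$

The modified summands are therefore averages over $Z_1$ of at most two arrays from Lemma 5, with every $\lambda_k$ shifted by $rZ_1$. The shift changes each $L_k$ by a factor of at most $1+|Z_1|$. Because the signs in a pattern are free, Lemma 5 bounds the weighted sum over $k$ of the absolute deviations. Hence all the averages are within $\lesssim\rho\delta$ of their means, uniformly over $g\in\mathcal G$.

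For $T(\theta,g)$ the means vanish, since $\widetilde X_t$ and $\widetilde X_t^\circ$ have the same law and are independent of $\eta_t$. For $T(\theta+g,g)$ we have $e_t(\theta+g)=\eta_t-g_t'X_t$, so the supremum of the means is $\Delta(g)+O(1/n)$. Thus, uniformly over $\mathcal G$,

$$T(\theta,g)\lesssim\rho\delta,\qquad|T(\theta+g,g)-\Delta(g)|\lesssim\rho\delta .$$

Let $\widehat g=\widehat\theta-\theta$. By (13) and the definition of $\widehat\theta$,

$$T(\widehat\theta,\widehat g)\le\sup_{\psi\in\widehat\Theta}T(\theta,\theta-\psi)+\frac1n\lesssim\rho\delta .$$

Consequently $\Delta(\widehat g)\lesssim\rho\delta$.

*Step 3: conclusion.* Fix $\alpha$ and $z$. After deleting at most $Dm$ points, $\{1,\dots,\lfloor\alpha n\rfloor\}$ is a union of at most $D$ regular intervals. By Lemma 4, the drift (3) evaluated at $g=\widehat g$ is

$$\lesssim\Delta(\widehat g)+rM(\widehat g)+Dm/n\lesssim\rho\delta .$$

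With high probability $\max_t|X_t-\widetilde X_t|\le n^{-1/\beta}$. In that case $\mathbf 1\{\eta_t\le z+g_t'X_t\}$ lies between the two indicators

$$\mathbf 1\{\eta_t\le z+g_t'\widetilde X_t\pm n^{-1/\beta}|g_t|\}.$$

By (i) and (6), their means are within $C/n$ of $P(\eta_t\le z+g_t'X_t)$. Apply Lemma 5 with a single interval, $w=0$, $\lambda=0$ and $y=\pm n^{-1/\beta}$. It shows that $\widehat F_n-F_n$ differs from the drift by $\lesssim\rho\delta$, uniformly in $\alpha$ and $z$. This proves the theorem for $r\le1$.

*The case $r>1$.* Lemma 5, Step 1 and the last paragraph do not involve $r$. By (12), the drift is at most $CM(\widehat g)+Cm/n\lesssim\delta$. Since $r>1$ means $\delta<\ell^4\rho\delta$, the theorem holds in this case too. □

### 6.6. Proof of Theorem 2

In case (c), let $\Theta$ be the ball of radius $C_0$ in $\mathcal V$ and let $\rho=\sqrt\delta$. The volumetric bound $\log N(u)\le CD\log(C/u)$ gives (iv), and (v) is assumed.

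In cases (a) and (b), we may decrease $s$ so that $\tau=s\beta\le2$. Let $\Theta$ be the Hölder ball, for which $\log N(u^{1/\beta})\le Cu^{-1/\tau}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Choose

$$D=\lceil n^{1/(2\tau+1)}\rceil,\qquad\rho=\delta^{\min\{1/2,\ \tau/(1+\tau)\}}.$$

Then $D\asymp\delta^{-1/\tau}$ and $\rho\delta\asymp\psi_n$.

The function $u^{1-1/\tau}$ is largest on $[\rho\delta,\delta]$ at the right endpoint if $\tau\ge1$, and at the left endpoint otherwise. In both cases its maximum is $O(D\rho^2)$. This proves (iv).

For (v), refine $\lfloor D/2\rfloor$ intervals of equal length by at most $\lfloor D/2\rfloor$ intervals on which $\sigma$ oscillates by $O(1/D)$. The oscillations of $\theta$ and $\sigma$ are then $O(D^{-\min\{\tau,1\}})=O(\rho)$.

The average increment in (v) is $O(n^{-\min\{\tau,1\}})$. For $\tau\ge1$ this is $O(\delta^2)=O(\rho^2\delta)$. For $\tau<1$, use

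$$\rho^2\delta\asymp n^{-\tau(3\tau+1)/\{(1+\tau)(2\tau+1)\}}\ge n^{-\tau}.$$

Theorem 1 now applies. □

### 6.7. Proof of Theorem 3

We construct two error densities that differ by the sign of a rapid local oscillation, and hide this sign by randomizing $\theta$. In this proof, constants may depend on $\varepsilon$. It suffices to prove the assertion with $4\varepsilon$ in place of $\varepsilon$, for all small $\varepsilon$.

*Step 1: construction.* Choose the parameters as follows.

| Case | $D$ | $\varsigma$ | $a$ |
|---|---|---|---|
| (a) | $\lceil n^{1/(1+s\beta)}\rceil$ | $D^{-s}$ | $\varsigma^{\beta-1}n^{-2\varepsilon}$ |
| (b) | $\lceil n^{1/(2s+1)}\rceil$ | $\sqrt{D/n}$ | $\varsigma^{1/2}n^{-\varepsilon}$ |
| (c) | $\lceil n^\gamma\rceil$ | $\sqrt{D/n}$ | $\varsigma^{1/2}n^{-\varepsilon}$ |

Put $\omega=\varsigma n^{-\varepsilon}$, $b=\lceil n/D\rceil$ and $J=\lceil4/\varepsilon\rceil$. In all cases, for small $\varepsilon$,

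$$b\varsigma^2\le C,\qquad a\omega\ge cn^{-3\varepsilon}\psi_n,\qquad\frac{na^2\omega}{1+a}\ge cDn^{-5\varepsilon}\to\infty . \tag{14}$$

Let $K$ be the density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Every derivative of $\log K$ has moments of all orders under $K$. Define

$$f_0(x)=2J\,K\big(4J(|x|-1)\big),\qquad k(x)=aK\Big(\frac{|x|-1}\varsigma\Big),\qquad h_1(x)=\frac{k(x)}{f_0(x)}\sin\frac{|x|-1}\omega ,$$

with $k/f_0=0$ outside the support of $k$. In case (a) let $h_0=k/f_0-\int k$, and otherwise let $h_0=0$. For large $n$,

$$f_\pm=f_0(1+h_\pm),\qquad h_\pm=h_0\pm h_1,$$

are symmetric densities with $f_\pm\ge f_0/2$. We take them as the densities of $\eta_t$, so that $\sigma$ is a constant in $[1/2,2]$.

Cramér's condition holds uniformly because $f_\pm\ge f_0/2$. In case (a), an interval of length $x\le1$ has probability at most $Cx+Ca\min\{x,\varsigma\}\le Cx^\beta$. In the other cases $a\le\sqrt\omega$, so the $f_\pm$ have bounded $C^{1/2}$-norm. We also record that

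$$b\int|h_\pm|f_0\le Cn^{-2\varepsilon}\ \text{ in case (a)},\qquad b\int h_\pm^2f_0\le Cn^{-2\varepsilon}\ \text{ in cases (b), (c)}. \tag{15}$$

In cases (a) and (b) set $d=\lceil s\rceil+1$. Let $B_j$ be the cardinal B-splines of degree $d$ for the $D$ equal cells of $[0,1]$. They are non-negative, sum to one, and each is supported on at most $d+1$ cells.

Let the first component of $\theta$ be $\theta^\xi=\varsigma\sum_j\xi_jB_j$, where the $\xi_j$ are i.i.d. with density $K$. Set the other components to zero. For a sufficiently large $C_0$, all the resulting models belong to $\mathcal P$.

We shall show that the two mixture laws of the data merge in total variation. Uniformly in $\xi$, the law of $(Y_{1-p},\dots,Y_0)$ is within $O(a\varsigma+\varsigma)=o(1)$ of $f_0^{\otimes p}$. We therefore replace it by this product law, after which only $y=(y_0,\dots,y_n)$ matters.

Write $e_t=y_t-\theta_t^\xi y_{t-1}$, and let $E_0$ denote integration against

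$$\mathcal L(\xi,y)=\prod_jK(\xi_j)\;f_0(y_0)\prod_{t=1}^nf_0(e_t).$$

Under $E_0$ the $e_t$ are i.i.d. with density $f_0$ and independent of $\xi$. The mixture densities are

$$p_\pm(y)=\int\mathcal L\prod_{k=1}^D\Pi_k^\pm\,d\xi,\qquad\Pi_k^\pm=\prod_{t/n\in\text{cell }k}\big(1+h_\pm(e_t)\big).$$

*Step 2: reduction to small clusters.* Let $q=n^{-\varepsilon/2}$ and $\Gamma_k^\pm=1+(\Pi_k^\pm-1)/q$. Let the random set $\mathcal A$ contain each cell independently with probability $q$. Since $\Pi_k^\pm=1-q+q\Gamma_k^\pm$,

$$\prod_k\Pi_k^\pm=E_{\mathcal A}\prod_{k\in\mathcal A}\Gamma_k^\pm .$$

We have $E_0\Gamma_k^\pm=1$, and hence

$$E_0|\Gamma_k^\pm|\le1+\frac2q\,P_0(\Pi_k^\pm<1-q).$$

In case (a) the probability is zero, because $\Pi_k^\pm\ge1-b\int k\ge1-q$. In the other cases, $\log\Pi_k^\pm$ is a sum of independent terms bounded by $Cn^{-\varepsilon}$. By (15), its mean and variance are $O(n^{-2\varepsilon})$. Bernstein's inequality bounds the probability by $\exp(-cn^{\varepsilon/2})$.

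Thus $E_0|\Gamma_k^\pm|\le1+1/n$. By independence, any product of such factors over distinct cells has $L^1(E_0)$-norm at most $3$.

Link two cells of $\mathcal A$ if their indices differ by at most $d$, and call the connected components *clusters*. The probability that some cluster has more than $J$ cells is at most $Dd^Jq^{J+1}=o(1)$. Such sets $\mathcal A$ contribute $o(1)$ to $\|p_+-p_-\|_1$.

For any other $\mathcal A$, change the sign one cluster at a time. There are at most $n$ clusters. It is therefore enough to prove

$$\int\Big|\int\mathcal L\,(\Gamma_{\mathcal C}^+-\Gamma_{\mathcal C}^-)\,R\,d\xi\Big|\,dy\le Cn^{-2}, \tag{16}$$

where $\mathcal C$ is a cluster, $\Gamma_{\mathcal C}^\pm=\prod_{k\in\mathcal C}\Gamma_k^\pm$, and $R$ is a product of factors $\Gamma_k^\pm$ from the other clusters.

*Step 3: proof of (16).* Expand over the subsets $S$ of the at most $Jb$ times in $\mathcal C$:

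$$\Gamma_{\mathcal C}^\pm=\sum_Sc_S\prod_{t\in S}h_\pm(e_t),\qquad0<c_S\le q^{-|S|}.$$

Consider first the part with $|S|>J$. In case (a), (15) bounds its $L^1$-norm by $\sum_{j>J}(Cn^{-2\varepsilon}/q)^j$. In the other cases the terms are orthogonal, and its squared $L^2$-norm is at most $\sum_{j>J}(Cn^{-2\varepsilon}/q^2)^j$. Either way its $L^1$-norm is $O(n^{-2})$. It is independent of $R$, so it contributes $O(n^{-2})$ to (16).

In the part with $|S|\le J$, products with an even number of factors $h_1$ cancel in the difference. Write each remaining sine in exponential form. We obtain at most $n^C$ terms of the form

$$G\exp\Big(\frac i\omega\sum_{t\in S_1}\iota_te_t\Big),\qquad S_1\subset S,\quad|S_1|\text{ odd},\quad\iota_t=\pm1 .$$

Here $G$ is a smooth function of $(e_t)_{t\in S}$ whose derivatives of order $j$ are bounded by $C_jn^C\varsigma^{-j}$. The exponent $C$ does not depend on $j$.

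Let $\partial$ be the sum of the $\partial/\partial\xi_j$ over the B-splines that do not vanish identically on $\mathcal C$. Then $\partial e_t=-\varsigma u_ty_{t-1}$ for deterministic numbers $u_t\in[0,1]$. These equal one on $\mathcal C$, vanish on the other clusters, and are non-zero for at most $Cb$ times. In particular $\partial R=0$.

On the support of $\mathcal L$ we have $\big||y_t|-1\big|\le1/(2J)$ for all $t$. A sum of an odd number of signs has modulus at least one. Therefore

$$\Big|\partial\Big(\frac1\omega\sum_{t\in S_1}\iota_te_t\Big)\Big|=n^\varepsilon\Big|\sum_{t\in S_1}\iota_ty_{t-1}\Big|\ge\frac{n^\varepsilon}2 .$$

This derivative does not depend on $\xi$. Integrating by parts $N$ times bounds the contribution of one term by

$$(2n^{-\varepsilon})^N\iint|\partial^N(\mathcal LG)|\,|R|\,d\xi\,dy. \tag{17}$$

We have $|\partial^jG|\le C_jn^C$. The ratio $\partial^j\mathcal L/\mathcal L$ is a polynomial in derivatives of $\log K$ at a bounded number of the $\xi$'s, and in the sums

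$$\sum_t(-\varsigma u_ty_{t-1})^i(\log f_0)^{(i)}(e_t),\qquad1\le i\le j .$$

Condition on the $e_t$ of the other clusters, which determine $R$. For $i=1$ the sum is a martingale with at most $Cb$ increments, each of size $O(\varsigma)$ in every $L^k$. Its moments are bounded by Burkholder's inequality and (14). For $i\ge2$, Minkowski's inequality and $b\varsigma^i\le C$ suffice.

Since $E_0|R|\le3$, (17) is at most $C_Nn^{C-\varepsilon N}$. Taking $N$ large proves (16). Hence $\|p_+-p_-\|_1\to0$.

*Step 4: separation.* Under $f_\pm$, the increment $F_n(1,1+\omega)-F_n(1,1)$ has mean $\mu_0\pm\mu_1$, where $\mu_0$ does not depend on the sign and $\mu_1\ge ca\omega$. Its variance is at most $C(1+a)\omega/n$, which is $o(\mu_1^2)$ by (14).

Decide between the two hypotheses by the sign of $\widetilde F_n(1+\omega)-\widetilde F_n(1)-\mu_0$. Outside an event of probability $o(1)$, this decision is correct whenever $\widetilde F_n$ is uniformly within $\mu_1/4$ of $F_n(1,\cdot)$. The same is true for $\overline F_n$.

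By Step 3, the two error probabilities of any test sum to at least $1-o(1)$. Since $\mu_1/4>n^{-4\varepsilon}\psi_n$ for large $n$, the theorem follows. □

### 6.8. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For independent variables with arbitrary distributions, $E\sup_z|F_n(1,z)-\overline F_n(z)|\le Cn^{-1/2}$. This follows from symmetrization and Doob's inequality applied along the ordered sample. The upper bounds are then consequences of Theorem 2.

Theorem 3(a) excludes exponents above $s\beta/(1+s\beta)$. To exclude exponents above $1/2$, take $\theta=0$ and Gaussian errors with $\sigma=1$ or $\sigma=1+n^{-1/2}/\log n$. The two laws of the data merge in total variation, while the distribution functions differ by order $n^{-1/2}/\log n$. □

*Proof of Corollary 2.* Let $\varepsilon_n$ be the left-hand side of (2). Put $G(\alpha,q)=n^{-1}\sum_{t\le\alpha n}\mathbf 1\{|\eta_t|\ge q\}$. Its residual-based version differs from it by at most $2\varepsilon_n$, and the same holds with strict inequalities.

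Let $q^0$ be the $\lceil\gamma n\rceil$-th largest of the $|\eta_t|$. These values are almost surely distinct, so

$$|G(1,\widehat q)-G(1,q^0)|\le2\varepsilon_n+1/n .$$

All summands of $G(\alpha,\widehat q)-G(\alpha,q^0)$ have the same sign, so this bound holds for every $\alpha$. Hence $|K_n-K_n^0|\le C(\sqrt n\,\varepsilon_n+n^{-1/2})$, which tends to zero in probability by Theorem 2.

If $\sigma$ is constant, the times of the $\lceil\gamma n\rceil$ largest $|\eta_t|$ form a uniformly distributed subset of $\{1,\dots,n\}$. The centred and standardized partial sums of its indicator converge weakly to a Brownian bridge (Billingsley, 1968, Theorem 24.1). □
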